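# SEARCH ON A CONTROLLED STOCHASTIC TREE: THE BREAK-EVEN PRIZE WITHIN A FACTOR INDEPENDENT OF DEPTH

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a search in which exploring an option may create further options, and in which each option can be explored in one of several modes that differ in cost and in the law of the outcome. The searcher keeps the best prize found. Options evolve independently, can be left waiting at no cost, and have finite depth. There is no discounting. With one mode per option an index policy is optimal; with several, the problem is NP-hard.

We construct an efficient randomized policy whose expected profit, when its prize is multiplied by an absolute constant, is at least the optimal expected profit of the original problem. The constant is large, but it does not depend on the depth, the branching or the modes. In particular, the least expected cost per unit of success probability can be approximated within a constant factor. The proof also shows that a recursive form of Whittle's integral values every position in the tree correctly, up to the same rescaling of the prizes.

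**Key words:** Stochastic tree, branching bandit, bandit superprocess, Whittle integral, R&D scheduling

## 0. Prologue

Rothblum and Van der Heyden [1995] represent an R&D project by a tree whose edges are phases, each with a cost and a probability of being feasible. They show that the phases should be attempted in an order determined by indices, which are ratios of expected cost to success probability. In closing, they ask how positions in the tree should be valued, and they propose adding resources that affect the cost and the probability of a phase. The present paper treats these two questions together.

A small example shows what changes when resources are added. A firm pays an entry fee and obtains two independent approaches to a product worth 1. Each approach can be tried once. A quick trial is free and succeeds with probability 1/2. A thorough trial costs 1/12 and succeeds with probability 3/4. The thorough trial is preferable when little would remain after a failure, and the quick one when a good fallback is available. So the right way to explore an edge depends on the rest of the search. In a deep tree, the fallback consists of subtrees whose own modes are still undecided, and a wrong choice of mode cannot be undone.

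Two lines of earlier work each cover one half of this situation. The first allows branching but no choice of mode. Index policies are then optimal; see Weiss [1988], Keller and Oldale [2003], Denardo, Rothblum and Van der Heyden [2004], Sethuraman and Tsitsiklis [2007], Boodaghians et al. [2020] and Zhang [2026].

The second allows a choice of mode, but within a fixed collection of alternatives that do not branch. These are the bandit superprocesses, for which Whittle [1980] introduced an integral formula that bounds the optimal value (Brown and Smith [2013], Chawla et al. [2024]). Exact optimization is NP-hard, as it includes search with optional inspection (Fu, Li and Liu [2023]). Bowers, Lindgren and Waggoner [2025] approximate the optimal profit within a factor of 2, and Chawla, Christou and Dang [2025] within $e/(e-1)$.

These approximations do not extend to a tree by a direct induction, because a factor lost at each generation accumulates. To our knowledge, no guarantee independent of the depth was known when branching and modes are both present. We prove one. Its form is a rescaling of the prizes, which is weaker than a fraction of the optimal profit, so it does not replace the results just cited for alternatives that do not branch.

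## 1. Introduction: The Model and the Main Results

An instance has a finite set of *states*, one of which is the *root* $o$. States are of three kinds.

- A *prize state* $v$ carries a number $r_v\ge0$.
- A *decision state* $v$ has a finite nonempty set of *modes*. Mode $a$ has a cost $c_{va}\ge 0$ and a probability distribution $p_{va}(\cdot)$ over successor states.
- A *fork* $v$ has two successor states $v'$ and $v''$, possibly equal.

The successor relation is acyclic, and $D$ denotes the largest number of transitions along a path. We assume that some prize is positive.

An *option* is a token located at a state. The searcher starts with one option at $o$ and may, at any time, stop or *explore* any option on hand. Exploration consumes the option. At a prize state, the prize is recorded. At a decision state, the searcher selects a mode $a$, pays $c_{va}$, and receives an option at a state drawn from $p_{va}$, independently of the past. At a fork, the searcher receives options at $v'$ and $v''$. Two options at the same state are independent copies, so a small instance may describe an exponentially large tree. We use the same letter for an option and its state.

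Let $C$ be the total cost and $R$ the largest recorded prize, with $R=0$ if there is none. For $\kappa>0$ put

$$V(\kappa)=\sup E[\kappa R-C],$$

where the supremum is over all adaptive, randomized policies. The optimal profit is $V(1)$.

An edge in the model of Rothblum and Van der Heyden is a decision state with one mode. It leads either to a zero prize or, through forks, to its immediate successors; a feasible leaf leads to a positive prize. We allow the searcher to stop, as in Denardo, Rothblum and Van der Heyden [2004].

We call a policy *efficient* if two conditions hold. It is prepared with a number of arithmetic operations polynomial in the input length. It selects each exploration with a number of operations polynomial in the input length and the number of options on hand.

Section 2 assigns a function $W_v$ to each state by a single backward pass. Our main result is the following.

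**Theorem 1.1.** *Let $\kappa=120{,}000$. Every instance has an efficient randomized policy with*

$$E[\kappa R-C]\ \ge\ W_o(0)\ \ge\ V(1).$$

*In particular, $V(1)\le W_o(0)\le V(\kappa)$.*

In an *exit problem*, each prize state is either an exit or a dead end, and the search succeeds if it records an exit. We assume that success is possible. The role of the index is played by

$$I^*=\inf\frac{E[C]}{P(\text{success})},$$

the infimum being over policies that succeed with positive probability. This is the break-even prize of the project.

**Theorem 1.2.** *Consider an exit problem.*

*a) An efficient policy has $E[C]/P(\text{success})\le\kappa I^*$.*

*b) Let $B>0$, $p>0$ and $0<\varepsilon\le1/2$ be given, and suppose that some policy has $E[C]\le B$ and $P(\text{success})\ge p$. Then there is a policy with $P(\text{success})\ge(1-\varepsilon)p$ and $E[C]=O(\varepsilon^{-1}\log\varepsilon^{-1})\,B$. The implied constant is absolute, and the policy is efficient, with polynomial dependence on $1/\varepsilon$.*

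Sections 2 and 3 develop the valuation and a basic procedure for exploring a set of options. Section 4 describes the policy and shows that it rarely gives up ground it has gained. Section 5 bounds its cost, and Section 6 derives the two theorems and an extension. The example of the prologue is solved in Section 7, and Section 8 concludes. Two technical proofs are placed in the Appendix.

## 2. Valuation of States

For $y\ge0$, the number $W_v(y)$ will bound the gain that an option at $v$ offers to a searcher who is already assured of $y$. Writing $f_v=-W_v'$, define

$$W_v(y)=(r_v-y)^+ \qquad\text{at a prize state,}\tag{2.1}$$

$$W_v(y)=\max\Big\{0,\ \max_a\Big[-c_{va}+\sum_w p_{va}(w)W_w(y)\Big]\Big\}\qquad\text{at a decision state,}\tag{2.2}$$

$$W_v(y)=\int_y^\infty\big[1-(1-f_{v'}(t))(1-f_{v''}(t))\big]\,dt\qquad\text{at a fork.}\tag{2.3}$$

By induction, $W_v$ is convex and piecewise linear, has slopes in $[-1,0]$, and vanishes beyond the largest prize. Hence $W_v(y)=E(Z_v-y)^+$ for a nonnegative random variable $Z_v$. At a fork, $Z_v$ is distributed as the maximum of independent copies of $Z_{v'}$ and $Z_{v''}$.

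Formula (2.3) is Whittle's integral. The $Z_v$ correspond to the capped values of Kleinberg, Waggoner and Weyl [2016], which Chawla et al. [2024] extended to decision processes and Zhang [2026] to trees without modes. The next lemma is the standard argument from that literature.

**Lemma 2.1.** *Every policy satisfies $E[R-C]\le W_o(0)$.*

**Proof.** Give the options on hand independent copies of their variables $Z_v$. Let $\Phi$ be the expected maximum of these variables, the recorded prizes and $0$. Initially $\Phi=W_o(0)$, and at stopping $\Phi\ge R$.

Exploring a prize state or a fork leaves $\Phi$ unchanged. For an option at a decision state $v$, let $X$ be the maximum of all the other terms, so that $\Phi=E[X+W_v(X)]$. By (2.2), the expected new value of $\Phi$, less the cost paid, is at most $\Phi$ for every mode. The number of explorations is bounded, and summing over them proves the lemma. ||

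Our policy uses the valuation only through a finite table. Let $0=y_0<y_1<\dots<y_n$ include all the prizes, and put $\Delta_i=y_i-y_{i-1}$. We call $1,\dots,n$ the *levels*. A *table* consists of numbers $F_v(i)\in[0,1]$, nonincreasing in $i$, with the following properties.

**(T1)** At a prize state, $F_v(i)=1$ if $r_v\ge y_i$, and $F_v(i)=0$ otherwise.

**(T2)** At a fork, $1-F_v(i)=(1-F_{v'}(i))(1-F_{v''}(i))$.

**(T3)** At a decision state with $F_v(i)>0$, there is a mode $a=a(v,i)$ such that

$$\sum_w p_{va}(w)F_w(i)=F_v(i)\quad\text{and}\quad c_{va}\le\sum_{\ell>i}\Delta_\ell\Big[\sum_w p_{va}(w)F_w(\ell)-F_v(\ell)\Big].$$

The *value* of the table is $\sum_\ell\Delta_\ell F_o(\ell)$.

**Lemma 2.2.** *There is a table of value $W_o(0)$.*

**Proof.** Let the $y_i$ consist of $0$ and all breakpoints of all the $W_v$, and let $F_v(i)$ be the value of $f_v$ on $(y_{i-1},y_i)$. Then $W_v(y_i)=\sum_{\ell>i}\Delta_\ell F_v(\ell)$, and (T1) and (T2) hold.

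Suppose that $F_v(i)>0$ at a decision state. All functions in (2.2) are affine on $[y_{i-1},y_i]$, so one mode attains the maximum throughout this interval. Comparing slopes gives the first part of (T3). Comparing values at $y_i$ gives the second. ||

This table may have many levels. A short one is constructed in Section 6.

## 3. Growing a Set of Options

Fix a table and an integer $k\ge6$, and put $G=1200k$. The *mass* of a set $A$ of options at level $i$ is

$$H_A(i)=\sum_{v\in A}F_v(i).$$

It is nonincreasing in $i$.

To *explore at level $i$* means to explore an option $v$ with $F_v(i)>0$, using mode $a(v,i)$ if $v$ is a decision state. A prize recorded in this way is at least $y_i$. For an exploration that does not record a prize, let $d(\ell)$ be the mass of the new options at level $\ell$, minus $F_v(\ell)$.

**Lemma 3.1.** *An exploration of a decision state or a fork at level $i$ has $d(\ell)\le1$ for all $\ell$, and $E\,d(i)\ge0$. Its cost is at most $\sum_{\ell>i}\Delta_\ell\,E\,d(\ell)$.*

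**Proof.** At a decision state this follows from (T3). At a fork the cost is zero and $d(\ell)=F_{v'}(\ell)F_{v''}(\ell)$. ||

The procedure **Grow$(A,i)$** *fails* at once if $H_A(i)=0$. Otherwise it repeatedly explores an option of $A$ at level $i$, placing the new options in $A$. It is *interrupted* if a prize is recorded. After any other exploration, it *succeeds* if $H_A(i)\ge G$, *fails* if $H_A(i)=0$, and otherwise continues. A success thus requires at least one exploration.

**Lemma 3.2.** *Consider Grow$(A,i)$. Let $H^0$ be the initial mass of $A$, and let $\Pi^0$ be the initial value of $\Pi=\prod_{v\in A}(1-F_v(i))$.*

*a) The probability of failure is at most $\Pi^0\le\exp(-H^0(i))$.*

*b) The probability of not failing is at most $2(1-\Pi^0)$.*

*c) For $\ell\ge i$, the mass $H_A(\ell)$ never exceeds $\max\{H^0(\ell),G\}+1$.*

**Proof.** Just before an interruption $\Pi=0$, and we keep it at $0$ afterwards. By (T2) and (T3), $\Pi$ is a martingale. It ends at $1$ upon failure, and at a value of at most $\exp(-G)<1/2$ otherwise. This gives (a) and (b).

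Before every exploration except the first, $H_A(\ell)\le H_A(i)<G$. Part (c) now follows from $d(\ell)\le 1$. ||

## 4. The Reserve Algorithm

By Lemma 3.1, expected cost is bounded by the mass created above the working level. This suggests working at the highest level where the mass is at least $k$. Then every higher level holds a bounded mass, and the search should pay $O(\Delta_\ell)$ to pass level $\ell$.

The difficulty is that a mode chosen for a high level may destroy mass at lower levels. Each growth fails with a small fixed probability, so a long search will eventually fail. It then has to pay for the lower levels again. Options held in reserve prevent this, but they also hold mass above the working level, and that mass has been paid for.

We resolve the conflict with reserves of increasing *rank*. A reserve of rank $j$ has mass of order at least $2^j$ at the level it protects, and mass of order at most $2^{-j}$ above a higher level, called its *mark*. Keeping a population alive in a tree search is familiar from Aldous and Vazirani [1994]. Unlike their particles, our options cannot be copied.

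For $j\ge0$ put

$$Y_j=2^jG/4,\qquad q_j=2^{-j}(G+1),\qquad N_j=6(j+1).$$

The algorithm keeps an *active set* $S$ and an integer $b$ such that $y_b$ is the best prize recorded so far. Options outside $S$ are *stored* by the calls in progress. For a set $A$ and $q>0$ define

$$\operatorname{top}_q(A)=\max\big(\{b\}\cup\{i:H_A(i)\ge q\}\big),$$

and let $h$ denote the current value of $\operatorname{top}_k(S)$. The *entry level* $x$ of a call is the value of $\max\{h,b+1\}$ when the call begins. Unless it is interrupted, a call either fails, or succeeds and outputs a set of options with a mark.

**The Reserve Algorithm**

*Main routine*

> Start with $S=\{o\}$ and $b=0$. While $b<n$ and $H_S(b+1)>0$, call Run$(D+1)$. Whenever a prize is recorded, interrupt all calls in progress, return all stored options to $S$, update $b$, and resume this loop.

*Run$(0)$*

> **Step 1: Growth.** Set $g\leftarrow h$ and execute Grow$(S,x)$. If it fails, FAIL.
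>
> **Step 2: Splitting.** Move each option of $S$, independently with probability $1/2$, to a new set $U$. If $H_S(x)\ge k$ and $H_U(x)\ge Y_0$, OUTPUT $U$ with mark $g$. Otherwise return $U$ to $S$ and FAIL.

*Run$(j+1)$*

> The call keeps a list $L$ of sets and a supply of *packets*, both initially empty. To *reset* means the following: assign each option of the last set of $L$, independently and uniformly, to one of $N_j$ new packets; return the other options of $L$ to $S$; and empty $L$.
>
> **Step 1: Subcall.** Call Run$(j)$. If it fails, go to Step 2. If it succeeds, go to Step 3.
>
> **Step 2: Recovery.** If $L$ is nonempty, reset. If no packet is left, FAIL. Otherwise move one packet into $S$. If now $H_S(x)\ge k$, go to Step 1. If not, return all packets to $S$ and FAIL.
>
> **Step 3: Collection.** Return all remaining packets to $S$, and append the output of the subcall to $L$. If $L$ has fewer than five sets, go to Step 1.
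>
> **Step 4: Coin toss.** With probability $2^{-k-j}$ go to Step 5. Otherwise reset and go to Step 1.
>
> **Step 5: Promotion.** Write $L=(U_1,\dots,U_5)$. Name the sets $U_1\cup U_2$ and $U_3\cup U_4$ as $A$ and $B$ in such a way that
> $$g:=\operatorname{top}_{q_{j+1}}(A)\ \ge\ \operatorname{top}_{q_{j+1}}(B).$$
> If $g>h$, execute Grow$(A,g)$. If that growth fails, reset (returning the current contents of $A$ and $B$ to $S$) and go to Step 1. If it succeeds, or if $g\le h$, return $A$ and $U_5$ to $S$ and OUTPUT $B$ with mark $g$.

We call an execution of Run$(0)$ an *advance*. An execution of Grow in Step 5 is a *gamble*, and $A$ is its *stake*. Advances and gambles are the *operations*, and the *level* of an operation is the level of its growth.

Two facts will be used repeatedly. First, $S$ loses options only during advances. Second, if $\ell>b$ and an operation begins with $H_S(\ell)\ge k$, then its level is at least $\ell$. Also, a gamble in Run$(j+1)$ has $H_A(g)\ge q_{j+1}$, so Lemma 3.2(a) gives

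$$P(\text{the gamble does not fail})\ \ge\ \frac{q_{j+1}}{1+q_{j+1}}\ \ge\ 2^{-j-1}.\tag{4.1}$$

The next lemma lists properties that hold on every sample path. It is proved in the Appendix.

**Lemma 4.1.** *Consider a call of Run$(j)$ with entry level $x$.*

*a) Its first operation is an advance at level $x$. Each later operation begins with $H_S(x)\ge k$.*

*b) If it outputs $U$, then at that moment $H_S(x)\ge k$ and $H_U(x)\ge Y_j$.*

*c) If it outputs $U$ with mark $g$, then $H_U(\ell)\le q_j$ for all $\ell>g$. If $j\ge1$, then also $h\ge g$ at that moment.*

*Further, Run$(D+1)$ never succeeds, the algorithm stops, and the number of calls between consecutive explorations is polynomial in $D$.*

We now show that a level, once reached, is usually never lost. Put $\delta=6\cdot2^{-k}$.

**Lemma 4.2.** *Suppose that an advance begins with $h=z>b$. Conditionally on the past, the following holds with probability at least $1-\delta$: a prize of at least $y_z$ is subsequently recorded, and every operation until then begins with $H_S(z)\ge k$.*

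**Proof.** For each $j\le D+1$, the advance belongs to exactly one call of Run$(j)$. By Lemma 4.1(a), the entry level of that call is at most $z$. Say that the call is *sound* if both of the following hold:

- Each of its operations, from the given advance on, begins with $H_S(z)\ge k$.
- It is interrupted by a prize, or it outputs a set $U$ with $H_U(z)\ge Y_j$ and leaves $H_S(z)\ge k$.

Let $\delta_0=2^{1-k}$ and $\delta_{j+1}=\delta_j+2^{1-k-j}$, so that $\delta_j\le\delta\le2^{-k/2}$. We prove by induction on $j$, for all such advances and all histories, that the call of Run$(j)$ is sound with probability at least $1-\delta_j$. As Run$(D+1)$ cannot succeed, the case $j=D+1$ gives the lemma.

Let $j=0$. The growth fails with probability at most $\exp(-k)$. We use the Chernoff bound in the following form: a sum of independent $[0,1]$-valued variables with mean at least $\mu$ is below $\mu/2$ with probability at most $\exp(-\mu/8)$. After a successful growth, each side of the split therefore has mass below $G/4$ at level $z$ with probability at most $\exp(-G/16)$. The three probabilities sum to at most $\delta_0$.

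Assume the assertion for $j$, and consider the call of Run$(j+1)$. Number its subcalls so that subcall $0$ contains the given advance. A later subcall that begins with $H_S(z)\ge k$ has entry level $h\ge z$. The induction hypothesis, applied to its first advance, shows that it fails with conditional probability at most $\delta$. By Lemma 4.1, all its operations begin with $H_S(z)\ge k$, whether or not it fails. If it succeeds, it leaves $H_S(z)\ge k$ and outputs mass at least $Y_j$ at level $z$.

Consider four *mishaps*. The last three refer to the time after subcall $0$.

1. Subcall $0$ is not sound.
2. The first coin toss leads to Step 5.
3. A reset produces a packet with mass below $k$ at level $z$.
4. The $N_j$ subcalls following some reset all fail.

Until a mishap occurs, each reset divides the output of subcall $0$ or of a later subcall, and that output has mass at least $Y_j$ at level $z$. Older packets play no further role, since they return to $S$ when subcall $0$ succeeds. Each later subcall follows a success or the release of a packet, and each gamble follows a success. So all of them begin with $H_S(z)\ge k$.

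If no mishap ever occurs, Step 2 always finds a packet and passes its test, so the call does not fail. The list is emptied after the first coin toss. Any output is therefore the union of two outputs of later subcalls, and has mass at least $2Y_j=Y_{j+1}$ at level $z$. Hence the call is sound.

Mishaps 1 and 2 have probabilities at most $\delta_j$ and $2^{-k-j}$. For the other two, the inequality $2^j\ge\frac49(j+1)^2$ gives

$$\frac{Y_j}{8N_j}\ \ge\ \frac{G(j+1)}{432}\ \ge\ 4k(j+1)\ln2 .$$

In particular, $Y_j/(2N_j)\ge k$. A reset made before any mishap thus causes mishap 3 or 4 with conditional probability at most

$$N_j\,2^{-4k(j+1)}+\delta^{N_j}\ \le\ 2^{1-3k(j+1)}.\tag{4.2}$$

It remains to count these resets. Consider one whose packets are all adequate. It is the last reset of the call if none of the next five subcalls fails, the coin leads to Step 5, and the gamble, if any, does not fail. It is also the last if a prize interrupts this sequence. Since $(1-\delta)^5\ge1/2$, (4.1) shows that this happens with conditional probability at least $2^{-k-2j-2}$. So the expected number of resets made before any mishap is at most $2^{k+2j+2}$.

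By (4.2), the probability that the first mishap is of type 3 or 4 is at most

$$2^{k+2j+3-3k(j+1)}\le2^{-k-j}.$$

The total is at most $\delta_j+2^{1-k-j}=\delta_{j+1}$. ||

## 5. The Expected Cost of the Reserve Algorithm

We account for the cost one level at a time. Fix a level $\ell$ and consider the operations that begin while $b<\ell$. Such an operation is *low* if it begins with $H_S(\ell)<k$, and *high* otherwise.

A *spell* is a maximal sequence of consecutive low operations. It is *completed* if it is followed by a high operation, or if its last operation records a prize of at least $y_\ell$. A spell that is not completed ends the search with $b<\ell$. Let $M_\ell$ be the number of completed spells.

**Lemma 5.1.** $(1-\delta)\,E M_\ell\le P(R\ge y_\ell)$.

**Proof.** We claim that once a spell is completed, with conditional probability at least $1-\delta$ it is the last spell and $R\ge y_\ell$. This is clear if it is completed by a prize.

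Otherwise $H_S(\ell)\ge k$, and this remains true until the next advance begins. Any intervening gambles are high, and the algorithm cannot stop while $b<\ell$ and $H_S(\ell)>0$. So either a gamble records a prize of at least $y_\ell$, or an advance begins with $h\ge\ell>b$. In the latter case Lemma 4.2 proves the claim.

The events "the $t$-th spell is completed, it is the last one, and $R\ge y_\ell$" are disjoint for different $t$. Summing their probabilities gives the lemma. ||

Let $X_\ell$ be the sum of $d(\ell)$ over the explorations of decision states and forks made in low advances and in gambles of level less than $\ell$. Every such exploration at a level less than $\ell$ is included, because it occurs while $b<\ell$ and high operations have level at least $\ell$. The remaining included explorations are at level exactly $\ell$, where $E\,d(\ell)\ge0$. Whether an exploration is included is known before it is made. Lemma 3.1 therefore gives

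$$E\,C\ \le\ \sum_\ell\Delta_\ell\,E X_\ell .\tag{5.1}$$

**Lemma 5.2.** $E X_\ell\le(14G+18)\,E M_\ell-F_o(\ell)$.

**Proof.** Give each stored option the mark of the set in which it was last output. When a gamble of level $g$ begins, change the marks of its stake to $g$, and give the same mark to the options it creates. An option is *exposed* if it is in $S$, or is stored with a mark less than $\ell$. Let $\Psi$ be the mass of the exposed options at level $\ell$.

Follow $\Psi$ from the beginning of a spell to the end of its last growth. If that growth is interrupted, stop just before the prize is recorded. The possible events are these.

- An exploration included in $X_\ell$ changes $\Psi$ by $d(\ell)$.
- The split in a low advance leaves $\Psi$ unchanged, since its mark is less than $\ell$.
- Returning options to $S$, forming packets, assigning a mark less than $\ell$, and recording a prize less than $y_\ell$ do not decrease $\Psi$.
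- A gamble of level at least $\ell$ in Run$(j+1)$ decreases $\Psi$ by at most $2q_j$ when it begins, by Lemma 4.1(c). Its explorations do not affect $\Psi$. Call such a gamble *long*.

The only other event that could decrease $\Psi$ is an output in Step 5 with a mark of at least $\ell$. By Lemma 4.1(c), this leaves $H_S(\ell)\ge k$, so it cannot occur between two operations of one spell. The contribution of a spell to $X_\ell$ is thus at most

$$\Psi_{\rm end}-\Psi_{\rm begin}+\sum_{\text{long gambles of the spell}}2q_j.\tag{5.2}$$

We bound the three terms in turn. At the end of a low growth of $S$, Lemma 3.2(c) gives $H_S(\ell)\le G+1$. At the end of a low gamble, $H_S(\ell)<k$. If its stake is exposed, that stake began with mass below $q_{j+1}\le G$ at level $\ell$, and so ends with mass at most $G+1$.

Apart from a stake, each call of Run$(j+1)$ stores at most five outputs of rank $j$, or packets made from one such output. Their exposed mass is at most $5q_j$. Hence

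$$\Psi_{\rm end}\le k+(G+1)+5\sum_jq_j\le12(G+1).$$

If the spell is not completed, the algorithm stops with $H_S(b+1)=0$, with $b<\ell$, and with all options in $S$. In that case $\Psi_{\rm end}=0$.

Next, $\Psi_{\rm begin}\ge0$ for every spell, and $\Psi_{\rm begin}=F_o(\ell)$ for the first. If there is no operation at all, then $F_o(\ell)=0$.

Finally, a long gamble that does not fail completes its spell. It either records a prize of at least $y_\ell$, or returns mass at least $G$ at level $\ell$ to $S$. So at most $M_\ell$ long gambles do not fail. By (4.1), conditionally on the past,

$$2q_j=4q_{j+1}\le(2G+6)\,P(\text{the gamble does not fail}).$$

The sums in (5.2), taken over all spells, therefore have expectation at most $(2G+6)\,EM_\ell$. Adding the three bounds proves the lemma. ||

**Theorem 5.3.** *For every table and every integer $k\ge6$, the Reserve Algorithm satisfies*

$$E[19000k\,R-C]\ \ge\ \sum_\ell\Delta_\ell F_o(\ell)\tag{5.3}$$

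*and*

$$(1-6\cdot2^{-k})\,F_o(1)\ \le\ P(R>0)\ \le\ 2F_o(1).\tag{5.4}$$

**Proof.** We have $(14G+18)/(1-\delta)\le19000k$. Lemmas 5.1 and 5.2 give

$$EX_\ell\le19000k\,P(R\ge y_\ell)-F_o(\ell).$$

Since $\sum_\ell\Delta_\ell P(R\ge y_\ell)=ER$, substitution in (5.1) proves (5.3).

For (5.4), we may assume $F_o(1)>0$. The algorithm begins with Grow$(\{o\},1)$. By Lemma 3.2, the probability that this growth does not fail lies between $F_o(1)$ and $2F_o(1)$. If it fails, the search stops with $R=0$. If it does not, then a positive prize is recorded or the next operation begins with $H_S(1)\ge k$, whatever the outcome of the split. In both cases $M_1\ge1$, and Lemma 5.1 gives the lower bound. ||

## 6. Computation and Extensions

A slight increase in the prizes allows a short table. The next lemma is proved in the Appendix. Let $r_{\max}$ be the largest prize and $\sigma$ the smallest positive one.

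**Lemma 6.1.** *Let $0<\theta\le1$. One can replace each prize $r$ by a number in $[r,(1+\theta)r]$ and construct, for the modified instance, a table of value at least the original $W_o(0)$. It has $O\big(\theta^{-1}(D+1)\log(3r_{\max}/\sigma)\big)$ levels. The number of arithmetic operations is polynomial in the input length and $1/\theta$.*

**Proof of Theorem 1.1.** Apply the Reserve Algorithm with $k=6$ to the table of Lemma 6.1 with $\theta=0.02$. The modified prize it obtains is at most $1.02R$. By (5.3),

$$E[116280\,R-C]\ge W_o(0).$$

Lemma 2.1 gives $W_o(0)\ge V(1)$. Efficiency follows from Lemmas 4.1 and 6.1. ||

**Proof of Theorem 1.2.** (a) If a path of zero-cost modes and positive-probability transitions leads to an exit, following it gives ratio $0$. Otherwise $I^*$ lies between the least positive cost $c_{\min}$ and $Dc_{\max}p_{\min}^{-D}$, where $c_{\max}$ is the largest cost and $p_{\min}$ the least positive transition probability.

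For $\rho=c_{\min}(1.02)^t$, $t=0,1,\dots$, give the exits the prize $\rho$ and construct the table of Lemma 6.1 with $\theta=0.02$. Stop at the first table of positive value. By Lemma 2.1, the value is positive whenever $\rho>I^*$. So polynomially many trials suffice, and the final $\rho$ is at most $1.02I^*$. By (5.3) with $k=6$,

$$EC<116280\,\rho\,P(\text{success})\le\kappa I^*P(\text{success}).$$

(b) Give the exits the prize $\rho=4B/(\varepsilon p)$, and take $\theta=\varepsilon/4$. The value of the table is at least $\rho p-B=(1-\varepsilon/4)\rho p$. It is at most $(1+\theta)\rho F_o(1)$, because the top grid point in Lemma 6.1 is the modified prize. Hence $F_o(1)\ge(1-\varepsilon/2)p$.

Choose the least $k\ge6$ with $6\cdot2^{-k}\le\varepsilon/2$. Run the algorithm with probability $\min\{1,p/F_o(1)\}$, and otherwise stop at once. By (5.4), the success probability lies between $(1-\varepsilon)p$ and $2p$. By (5.3), the expected cost is at most $19000k(1+\theta)\rho\cdot2p=O(kB/\varepsilon)$. ||

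The result extends to a searcher who keeps several prizes. Let $R_s$ be the sum of the $s$ largest recorded prizes, or of all of them if there are fewer.

**Corollary 6.2.** *For every integer $s\ge1$, an efficient policy satisfies $E[4\kappa R_s-C]\ge\sup E[R_s-C]$, the supremum being over all policies.*

**Proof.** Form an auxiliary instance in which each prize $r$ becomes a free lottery that pays $2sr$ with probability $1/s$, and $0$ otherwise. A policy for either instance can be simulated in the other at the same cost, with the drawing of a lottery corresponding to the recording of its original prize. Let $\nu(y)$ be the number of recorded original prizes exceeding $y$. Then $R_s=\int_0^\infty\min\{\nu(y),s\}\,dy$. Let $R'$ be the best auxiliary prize.

A policy for the original instance ignores the outcomes of the lotteries. Collecting their payments, it obtains

$$ER'=2s\int_0^\infty E\big[1-(1-1/s)^{\nu(y)}\big]dy\ \ge\ 2(1-1/e)\,ER_s\ \ge\ ER_s.$$

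So the auxiliary optimum is at least the original one.

Conversely, under any auxiliary policy, $R'>2sy$ requires that one of the first $s$ lotteries with $r>y$ wins, or that $\nu(y)>s$. Each event has probability at most $E\min\{\nu(y),s\}/s$. Thus $ER'\le4ER_s$. Now apply Theorem 1.1 to the auxiliary instance. ||

## 7. An Example

We return to the firm of the prologue. For a single approach, (2.2) gives

$$W(y)=\max\Big\{\tfrac12(1-y),\ \tfrac34(1-y)-\tfrac1{12}\Big\},\qquad 0\le y\le1 .$$

The two modes tie at $y=2/3$. Once the fee has been paid, the table is as follows.

| Interval | Mode | $F$ of one approach | $F$ of the fork |
|---|---|---|---|
| $(0,2/3)$ | thorough | $3/4$ | $15/16$ |
| $(2/3,1)$ | quick | $1/2$ | $3/4$ |

The valuation of the fork is $\frac23\cdot\frac{15}{16}+\frac13\cdot\frac34=\frac78$.

The true value is smaller. The approach tried second is worth $W(0)=2/3$. With that fallback, the first adds $W(2/3)=1/6$, for a total of $5/6$.

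If the entry fee is $5/6$, then $V(1)=0$ while $W_o(0)=1/24$. Thus no inequality of the form $W_o(0)\le\kappa V(1)$ holds in general. The rescaling of prizes in Theorem 1.1 cannot be replaced by a factor between the valuation and the optimal profit.

## 8. Conclusions and Discussion

Once the searcher can choose how each phase is carried out, the recursive valuation of the tree is no longer exact, and it can be too optimistic at every fork. We have shown that these errors do not accumulate. Over any number of generations, their total effect is no greater than that of multiplying the prizes by a fixed constant.

The policy also gives a second reason for keeping options open. Without modes, options wait only because others currently look better. With modes, pursuing an option aggressively can destroy its value as a fallback. The Reserve Algorithm therefore holds back some of its promising options on purpose, while limiting the value that lies idle in them.

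The constant is far too large for practical use, and we have not tried to optimize it. Its best value is open. We also do not know whether a constant can be achieved by a policy that fixes all modes in advance, or whether the loss $\varepsilon$ in Theorem 1.2(b) can be avoided. Finally, the proof relies on the independence of the options and on free waiting. It does not cover discounting, calendar deadlines, or networks in which different routes share an uncertain edge.

## Appendix

**Proof of Lemma 4.1.** We use induction on $j$. For $j=0$, parts (a) and (b) follow from the description of Run$(0)$. If $\ell$ exceeds the mark, then $\ell\ge x$ and initially $H_S(\ell)<k$. Lemma 3.2(c) then gives $H_U(\ell)\le G+1=q_0$.

Consider Run$(j+1)$. The value of $b$ is constant during the call, and the first subcall has entry level $x>b$. After a successful subcall with entry level at least $x$, the induction hypothesis gives $H_S(x)\ge k$. After a failed one, the call continues only if $H_S(x)\ge k$. Hence every gamble of Step 5 and every later subcall begins with $H_S(x)\ge k$.

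Such a subcall has an entry level $x'=h\ge x$ with $H_S(x')\ge k$. By induction, all its operations begin with $H_S(x)\ge H_S(x')\ge k$. This proves (a).

The output $B$ is the union of two outputs of subcalls, so $H_B(x)\ge2Y_j=Y_{j+1}$. The set $S$ has lost no option since the last successful subcall. This proves (b).

For (c), $g\ge\operatorname{top}_{q_{j+1}}(B)$ gives the bound on $H_B$. Either $g\le h$ already, or the stake returns to $S$ with $H_A(g)\ge G\ge k$. In both cases $h\ge g$ at the output.

Any search makes fewer than $2^{D+1}$ explorations. A successful call of Run$(D+1)$ would contain at least $5^{D+1}$ successful advances, each with an exploration, so there is no such call.

While no exploration takes place, every newly started call fails after one chain of at most $D+2$ nested calls. Each further attempt uses up a packet of a call already in progress. Such a call can reset only once without a new output, so $O(D^2)$ packets are available. Lastly, each pass through the main loop begins with an exploration. The remaining assertions follow. ||

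**Proof of Lemma 6.1.** Put $\gamma=\theta/(4D+4)$ and $T(y)=(1+\gamma)(y+\sigma)-\sigma$. Use the grid $y_i=T^i(0)$.

Leave zero prizes unchanged. Replace a positive prize $r$ by the least grid point $\tilde r\ge T^D(r)$. Since $(1+\gamma)^{D+1}\le1+\theta/2$ and $\sigma\le r$,

$$r\le\tilde r\le T^{D+1}(r)\le(1+\theta)r .$$

End the grid at the largest modified prize. The number of levels is then as stated.

We define grid-valued variables $\tilde Z_v$ backwards, writing $\tilde W_v(y)=E(\tilde Z_v-y)^+$. At a prize state, $\tilde Z_v$ is the modified prize. At any other state, apply (2.2) or (2.3) to the functions $\tilde W$ of the successors. This gives a function $\hat W_v(y)=E(\hat Z_v-y)^+$. Let $\tilde Z_v$ be $\hat Z_v$ rounded down to the grid. Finally set

$$F_v(i)=P(\tilde Z_v\ge y_i).$$

Properties (T1) and (T2) are immediate. At a decision state, $-F_v(i)$ is the left derivative of $\hat W_v$ at $y_i$. If it is nonzero, choose a mode that attains the maximum on an interval just to the left of $y_i$. Comparing slopes gives the equality in (T3). Moreover,

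$$c_{va}=\sum_wp_{va}(w)\tilde W_w(y_i)-\hat W_v(y_i)\ \le\ \sum_wp_{va}(w)\tilde W_w(y_i)-\tilde W_v(y_i),$$

which is the inequality in (T3). Only values and left derivatives at grid points are needed, so the operation count is polynomial.

It remains to bound the value of the table. Let $D_v$ be the length of a longest path from $v$. We show by induction on $D_v$ that

$$\tilde W_v(T^ty)\ \ge\ (1+\gamma)^tW_v(y)\qquad\text{for }y\ge0\text{ and integers }0\le t\le D-D_v.\tag{A.1}$$

For a zero prize this is trivial. For a positive prize it follows from $\tilde r\ge T^t(r)$.

At any other state, the successors satisfy (A.1) with $t+1$ in place of $t$. We claim that

$$\hat W_v(T^{t+1}y)\ge(1+\gamma)^{t+1}W_v(y).\tag{A.2}$$

At a decision state this follows from (2.2), because costs are nonnegative. At a fork, the hypothesis says that for each successor $w$,

$$E\big(T^{-t-1}(\tilde Z_w)-y\big)^+\ge E(Z_w-y)^+\qquad\text{for all }y\ge0.$$

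This comparison is preserved by taking the maximum of two independent variables. To see it, replace one variable at a time in the identity

$$(\max\{X,X'\}-y)^+=(X'-y)^++(X-\max\{X',y\})^+.$$

This proves (A.2).

Rounding down gives $\tilde Z_v\ge T^{-1}(\hat Z_v)$. Hence $\tilde W_v(T^ty)\ge(1+\gamma)^{-1}\hat W_v(T^{t+1}y)$, and (A.1) follows. Taking $v=o$ and $t=y=0$ shows that the value $\tilde W_o(0)$ of the table is at least $W_o(0)$. ||
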